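# Accelerating Inexact Stochastic ADMM by a Small Initial Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** The preconditioned inexact stochastic ADMM (PISA) of Zhou, Wang, Luo, Zhu and Li divides its penalty by a constant $\gamma<1$ in every iteration. Its step sizes are therefore summable, and the iterates come to rest whether or not they have reached a solution. This paper asks how good the resting point can be. With the large initial penalty prescribed by the existing theory, it can retain more than half of the initial optimality gap $\Delta$. With a small initial penalty and the identity preconditioner, the unmodified algorithm is accelerated. For an $L$-smooth convex objective with quadratic growth constant $\mu$ and gradient variance $\varsigma^2$, the last of $T$ iterates has expected error
$$O\Big(\Delta\exp\Big(-\frac{cT}{\sqrt{L/\mu}\,\log T}\Big)+\frac{\varsigma^2\log T}{\mu T}\Big),$$
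with parameters that depend on $L$ and $T$ alone. The earlier accelerated bounds of this kind known to us require $\mu$ as an input. We prove that the logarithm in the exponent is necessary for every method whose coefficients are fixed in advance without knowledge of $\mu$. The analysis allows arbitrary data heterogeneity, and it extends to unbounded variance and to convex objectives without quadratic growth.

## 1 Introduction

A stochastic optimizer has to remove its initial error and to average out the sampling noise. The first task calls for momentum and the second for decaying step sizes. For a smooth convex loss, the right amount of each depends on the growth constant $\mu$, which is rarely known. In this section, we review how existing algorithms deal with this difficulty and explain why the penalty schedule of PISA [1] bears on it. We write $\kappa=L/\mu$.

### 1.1 SGD-based learning algorithms

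The benchmark error after $T$ stochastic gradients is $\Delta e^{-cT/\sqrt\kappa}+\varsigma^2/(\mu T)$. Multistage accelerated stochastic approximation (AC-SA [2]) attained it given $L,\mu,\varsigma$ and $\Delta$. The multistage accelerated stochastic gradient method (M-ASG [3]) dispensed with $\varsigma$ and $\Delta$. Accelerated stochastic gradient descent (ASGD [4]) did so in a single loop, at the price of logarithms. State-dependent variance was treated in [5]. All of these methods use $\mu$, and the bound in [4] deteriorates polynomially when $\mu$ is underestimated.

Without acceleration, $\mu$ is not needed. SGD with exponential step sizes adapts to it [4, 6], and the robustness of annealed step sizes was studied in [7]. Restart schemes under more general growth conditions appear in [8, 9]. Without noise, acceleration for unknown $\mu$ is available through restarts [10, 11], vanishing friction [12] and online estimation [13, 14]. On the other hand, Arjevani and Shamir [15] showed that predetermined coefficients cannot give the rate $e^{-cT/\sqrt\kappa}$ unless they depend on $\mu$. For merely convex losses, the optimal rate of [16] has been obtained with little or no tuning by data-dependent step sizes [17, 18].

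### 1.2 ADMM-based learning algorithms

PISA is a consensus form of the alternating direction method of multipliers (ADMM). Like FedGiA [19], it linearizes each local loss at the global parameter. It also increases the penalty geometrically. Zhou et al. [1] start from a penalty of at least $8L$ and derive that the iterates approach a limit at the rate $\gamma^\ell$.

This rate does not measure the quality of the limit, and it has long been known that fast penalty growth can cost optimality [20]. Theorem 3.3 of [1] asserts that the limit is stationary when $(1-\gamma)/(1-\gamma^T)\to0$. No fixed $\gamma$ meets this condition. Letting $\gamma$ depend on $T$ does not rescue the assertion, because Theorem 4.1 below gives an admissible run with a non-stationary limit for every $\gamma$. More recently, Xiao and Razaviyayn [21] replaced the schedule by an online rule, with a convergence guarantee for exact convex ADMM.

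We keep the schedule and ask: *how close to optimal is the point at which PISA stops, and how should the initial penalty be chosen?*

### 1.3 Contributions

*a) An error bound for the limit.* For initial penalty $\sigma^0$ and the identity preconditioner with weight $L$, the expected error of the limit is at most a constant times
$$\Delta\exp\Big(-\frac{c\mu}{(1-\gamma)(\sigma^0+\sqrt{\mu L})}\Big)+\frac{(1-\gamma)\varsigma^2}{\mu}.$$
Every $\sigma^0\le\sqrt{\mu L}$ gives an accelerated exponent. The bound does not worsen if $\sigma^0$ is far smaller, so $\mu$ need not be known.

*b) Stochastic acceleration without the growth constant.* A single run, with no restart, averaging or function evaluation, attains the last row of Table 1. Quadratic growth replaces strong convexity, and no similarity between clients is assumed. With constant probability, the same run also attains the rate $LR^2/T^2+\varsigma R/\sqrt T$, up to logarithms, on convex losses whose initial level set has radius $R$.

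*c) Lower bounds.* The noise term in a) is sharp. The exponent in b) has the best order possible for coefficients fixed in advance. Thus the obstruction found in [15] costs exactly one logarithm in the exponent, even in the presence of noise.

**Table 1.** Expected errors under smoothness and bounded variance. ①: strong convexity; ②: Polyak–Łojasiewicz inequality; ③: convexity and quadratic growth. The horizon $T$ is known.

| Algorithms | Refs. | Initial error term | Noise term | Inputs | Assumptions |
|---|---|---|---|---|---|
| AC-SA | [2] | $\Delta e^{-cT/\sqrt\kappa}$ | $\varsigma^2/(\mu T)$ | $L,\mu,\varsigma,\Delta$ | ① |
| M-ASG | [3] | $\Delta e^{-cT/\sqrt\kappa}$ | $\varsigma^2/(\mu T)$ | $L,\mu$ | ① |
| ASGD | [4] | $\Delta e^{-cT/(\sqrt\kappa\log T)}$ | $\varsigma^2\log^2T/(\mu T)$ | $L,\mu$ | ① |
| SGD | [6] | $\Delta e^{-cT/(\kappa\log T)}$ | $\kappa\varsigma^2\log^2T/(\mu T)$ | $L$ | ② |
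| PISA | Theorem 3.2 | $\Delta e^{-cT/(\sqrt\kappa\log T)}$ | $\varsigma^2\log T/(\mu T)$ | $L$ | ③ |

### 1.4 Organization and Notation

Section 2 recalls PISA and rewrites it as a momentum method. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Superscripts on vectors and penalties are iteration numbers, whereas $\gamma^\ell$ is a power. As in [1], $\gamma\in[3/4,1)$. We set
$$\epsilon:=1-\gamma\le\tfrac14,\qquad \nu:=1+\epsilon\le\tfrac54 .$$

## 2 Inexact Stochastic ADMM with a Growing Penalty

### 2.1 Model description

There are $m$ clients with losses $F_i$ and weights $\alpha_i>0$ that sum to one. The goal is to minimize $F:=\sum_i\alpha_iF_i$, whose minimum $F^*$ is assumed to be attained. Any ridge term is included in the $F_i$, which is the option $\lambda=0$ in [1]. We put $f:=F-F^*$ and $\Delta:=f(w^0)$, and let $\operatorname{dist}(w)$ be the distance from $w$ to the set of minimizers.

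### 2.2 The algorithm

PISA starts from $w^1=w^0=0$ and $\pi_i^0=0$. In iteration $\ell\ge1$, client $i$ computes a stochastic gradient $g_i^\ell$ of $F_i$ at $w^\ell$ and chooses a preconditioner $Q_i^\ell\succeq0$. The updates are
$$
\begin{aligned}
\sigma_i^\ell&=\sigma_i^{\ell-1}/\gamma,\\
w_i^\ell&=w^\ell-(\sigma_i^\ell I+\rho_iQ_i^\ell)^{-1}(\pi_i^{\ell-1}+g_i^\ell),\\
\pi_i^\ell&=\pi_i^{\ell-1}+\sigma_i^\ell(w_i^\ell-w^\ell),\\
w^{\ell+1}&=\frac{\sum_i\alpha_i(\sigma_i^\ell w_i^\ell+\pi_i^\ell)}{\sum_i\alpha_i\sigma_i^\ell}.
\end{aligned}\tag{2.1}
$$
Let $\sigma^\ell,\rho,\pi^\ell,g^\ell$ be the $\alpha$-weighted averages of $\sigma_i^\ell,\rho_i,\pi_i^\ell,g_i^\ell$. Unless stated otherwise, we take
$$Q_i^\ell=I,\qquad \sigma_i^0=s_0\rho_i\ \text{ for a common } s_0>0,\qquad \rho\ge L,\tag{2.2}$$
where $L$ is a Lipschitz constant of $\nabla F$. For example, each client may use its own smoothness constant as $\rho_i$. From now on, $\kappa:=\rho/\mu$.

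### 2.3 A momentum form

Let $s_\ell:=s_0\gamma^{-\ell}=\sigma^\ell/\rho$. Eliminating $w_i^\ell$ from (2.1) and averaging gives
$$\pi^\ell=\frac{\pi^{\ell-1}-s_\ell g^\ell}{1+s_\ell},\qquad w^{\ell+1}=w^\ell+\frac{2\pi^\ell-\pi^{\ell-1}}{\sigma^\ell}.\tag{2.3}$$
The second identity holds for all preconditioners. With $v^\ell:=-\pi^\ell/\sigma^\ell$, $p^\ell:=\gamma v^{\ell-1}$ and $x^\ell:=w^\ell+p^\ell$, we obtain
$$w^\ell=x^\ell-p^\ell,\qquad (1+s_\ell)v^\ell=p^\ell+g^\ell/\rho,\qquad x^{\ell+1}=x^\ell-\nu v^\ell.\tag{2.4}$$

**Remark 2.1.** Recursion (2.4) is a look-ahead momentum method in which $\rho$ acts as a mass and the penalty as friction. A related primal–dual reading of Nesterov's method is given in [22]. The intuition for our results is that a geometric schedule spends about $1/\epsilon$ iterations at every scale. Near the penalty $\sqrt{\mu\rho}$, the motion is critically damped and the initial error is removed. Near $\mu/\epsilon$, the noise is averaged. A small initial penalty ensures that both scales are visited.

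## 3 Convergence of PISA

Let $\mathbb E_\ell$ denote the expectation given $g^1,\dots,g^{\ell-1}$.

**Assumption 3.1.** The function $F$ is convex and $\nabla F$ is $L$-Lipschitz. Moreover, for some $\varsigma,A\ge0$,
$$\mathbb E_\ell g^\ell=\nabla F(w^\ell),\qquad \mathbb E_\ell\|g^\ell-\nabla F(w^\ell)\|^2\le\varsigma^2+Af(w^\ell).\tag{3.1}$$

Bounded variance is the case $A=0$. Condition (3.1) also holds for every finite sum of convex $L_0$-smooth sample losses, however the data are divided. Indeed, fix a minimizer $w^*$, and let $\varsigma_i^2$ be the variance there of one sample gradient of client $i$. By co-coercivity, the variance at $w$ is at most
$$2\varsigma_i^2+4L_0\big(F_i(w)-F_i(w^*)-\langle\nabla F_i(w^*),w-w^*\rangle\big).$$
The brackets average to $f(w)$. Hence $n$ independent samples per client give $\varsigma^2=2\sum_i\alpha_i^2\varsigma_i^2/n$ and $A=4L_0\max_i\alpha_i/n$.

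Growth is measured by the inequality
$$\frac\mu2\operatorname{dist}(w)^2\le f(w)+\delta,\qquad 0<\mu\le\rho,\quad\delta\ge0.\tag{3.2}$$
Quadratic growth is the case $\delta=0$. The algorithm uses neither $\mu$ nor $\delta$.

### 3.1 Convergence analysis

Dividing all losses, multipliers, penalties and weights $\rho_i$ by $\rho$ does not change $w^\ell$, and our bounds respect this scaling. We therefore take $\rho=1$ in the next definitions, in Lemmas 3.1 and 3.2, and in the appendix. Define
$$a_\ell:=\nu\sum_{j\ge0}\gamma^j\prod_{i=0}^j\frac1{1+s_{\ell+i}},\qquad z^\ell:=x^\ell-a_\ell p^\ell.\tag{3.3}$$
The point $z^\ell$ is where the algorithm would stop if all remaining gradients were zero. Our merit function $\Psi_\ell$ and its decrement $S_\ell$ are given by
$$
\begin{aligned}
M_\ell&:=\min_u\Big\{\frac{f(u)}{\epsilon}+\frac{\|z^\ell-u\|^2}{2a_\ell}\Big\},\\
\Psi_\ell&:=M_\ell+\frac{14a_\ell}{\nu}f(x^\ell)+\frac{13a_\ell+\nu}{2}\|p^\ell\|^2,\\
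S_\ell&:=f(x^\ell)+\Big(2\nu+\frac{s_\ell}2\Big)\|p^\ell\|^2-\epsilon M_\ell .
\end{aligned}\tag{3.4}
$$
Moreau envelopes were used as potentials in [23]. Here the envelope parameter $a_\ell/\epsilon$ shrinks to zero. This plays the role of the moving comparator in the last-iterate analyses of [24, 25].

**Lemma 3.1.** Under Assumption 3.1 and (2.2), for every $\ell\ge1$,
$$\mathbb E_\ell[\Psi_{\ell+1}+S_{\ell+1}]\le\Psi_\ell+15a_\ell\big(\varsigma^2+Af(w^\ell)\big).$$

**Lemma 3.2.** Under Assumption 3.1 and (2.2), the following statements hold.

1) $S_\ell\ge s_\ell\|p^\ell\|^2/2\ge0$.

2) If (3.2) holds at $w=x^\ell$ and $0\le r\le\frac1{150}\min\{\mu a_\ell,1/a_\ell\}$, then $S_\ell\ge r\Psi_\ell-12r\delta/\epsilon$.

The proofs are in Appendices A.2 and A.3. These lemmas lead to the main result, proved in Appendix A.4.

**Theorem 3.1.** Suppose that Assumption 3.1 and (2.2) hold, that (3.2) holds for all $w$, and that $\sigma^0\ge75A$. Then $w^\ell$ converges almost surely and in mean square to a limit $w^\infty$. For $T=\infty$, and for every $T\ge2$ with $\sigma^T\ge\rho/\epsilon$,
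$$\mathbb Ef(w^T)\le C\Big[\Delta\exp\Big(-\frac{c\mu}{\epsilon(\sigma^0+\sqrt{\mu\rho})}\Big)+\frac{\epsilon\varsigma^2}{\mu}+\delta\Big].\tag{3.5}$$

### 3.2 Complexity analysis

Given a budget $T\ge25$, choose
$$\gamma=T^{-2/T},\qquad \epsilon\rho+75A\le\sigma^0\le10^3(\epsilon\rho+A).\tag{3.6}$$
When $A=0$, this choice involves only $\rho$ and $T$.

**Theorem 3.2.** Suppose that Assumption 3.1, (2.2) and (3.6) hold, and that (3.2) holds for all $w$. Then
$$\mathbb Ef(w^T)\le C\Big[\Delta\exp\Big(-\frac{cT}{(\sqrt\kappa+A/\mu)\log T}\Big)+\frac{\varsigma^2\log T}{\mu T}+\delta\Big].$$

The proof is in Appendix A.5. Many losses, such as the unregularized logistic loss, grow only linearly at infinity. For them, noise in the early iterations may carry $w^\ell$ far outside the region where (3.2) holds. The next result shows that the algorithm recovers.

**Theorem 3.3.** Suppose that Assumption 3.1 holds with $A=0$, and that (2.2) and (3.6) hold with $\sigma^0=10^3\epsilon\rho$. Assume (3.2) only on $\{f\le H\}$, where $H>0$ and $H\ge\delta$. For every $\Gamma$ with $2400\le\Gamma\le1/(\epsilon\sqrt\kappa)$, there is an event $\mathcal G$ such that
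$$
\begin{aligned}
\mathbb P(\mathcal G^c)&\le\frac{C\Gamma^2}{H}\Big[\kappa\epsilon^2\Delta+\Big(\frac{\epsilon\varsigma^2}{\mu}+\delta\Big)\log T\Big],\\
\mathbb E[f(w^T)\mathbf 1_{\mathcal G}]&\le C\Big[\Delta e^{-c\Gamma}+\frac{\epsilon\varsigma^2}{\mu}+\delta\Big].
\end{aligned}
$$

In particular, a bounded level set suffices.

**Corollary 3.1.** Suppose that Assumption 3.1 holds with $A=0$, and use the parameters of Theorem 3.3. Let $R:=\sup\{\operatorname{dist}(w):f(w)\le\Delta\}\in(0,\infty)$ and
$$\mathcal R_T:=\frac{\rho R^2\log^4T}{T^2}+\varsigma R\sqrt{\frac{\log T}{T}}.$$
If $\mathcal R_T\log^3T\le c\Delta$, then $f(w^T)\le C\mathcal R_T$ with probability at least $0.9$.

Both results are proved in Appendix A.6.

## 4 Lower Bounds

### 4.1 The limit of PISA

**Theorem 4.1.** Let $m=1$ and $F(w)=\frac\mu2(w-1)^2$ on $\mathbb R$.

1) Suppose that the gradients are exact and $\epsilon\sigma^0\ge15\mu$. For every $\rho>0$ and every sequence of preconditioners $Q^\ell\ge0$, all iterates of (2.1) satisfy $f(w^\ell)\ge9\Delta/16$.

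2) Suppose that the gradient errors are independent and uniform on $\{\pm\varsigma\}$. If (2.2) holds, $\epsilon\sigma^0<15\mu$ and $\epsilon\sqrt\kappa\le1$, then $\mathbb Ef(w^\infty)\ge\epsilon\varsigma^2/(4000\mu)$.

The proof is in Appendix A.7. The hypotheses of [1] bound $\sigma^0$ only from below, so part 1) is compatible with them for every $\gamma$. Moreover, any $\sigma^0\ge8L$ falls under part 1) as long as $1/\epsilon\le L/(2\mu)$. By contrast, a small initial penalty with $\rho=L$ halves the gap once $1/\epsilon\ge C\sqrt{L/\mu}$. Part 2) shows that the noise term in (3.5) has the right order.

### 4.2 Methods with predetermined coefficients

Call a method *oblivious*, following [15], if each query point and the output equal $w^0$ plus a linear combination of earlier gradients. The coefficients may depend on $L$ and $T$, but on nothing else. PISA with $A=0$, $\rho=L$ and (3.6) is oblivious.

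**Theorem 4.2.** Consider an oblivious method that uses at most $T\ge2$ exact gradients. Suppose that for every $\mu\in(0,L]$, its output on $F(w)=\frac\mu2(w-1)^2$, started at $0$, satisfies $f\le B\Delta\exp(-\theta\sqrt{\mu/L})$, where $B\ge1$ and $\theta\ge0$. Then
$$\theta\le\frac{8\pi T+2\pi^2\sqrt T\log B}{\log T}.$$

Hence the order $T/\log T$ in Theorem 3.2 cannot be improved, even if a prefactor as large as $e^{\sqrt T}$ is allowed. The proof, in Appendix A.8, adapts the classical logarithmic integral argument for functions of exponential type [26].

## 5 Conclusion

The geometric penalty of PISA forces its iterates to converge, and the initial penalty governs the quality of the limit. Started small, the schedule passes through every level of momentum and then every smaller step size. This yields acceleration and noise adaptivity without knowledge of the growth constant.

Our upper bounds concern convex objectives and the identity preconditioner, so they do not cover the adaptive variants SISA and NSISA of [1]. The constants are large and have not been optimized. We do not know whether oblivious methods can avoid the logarithm in the noise term of Theorem 3.2.

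## A Appendix: Supplementary Information

Throughout, $\rho=1$. Thus $f$ is $1$-smooth, $\mu\le1$ and $\sigma^\ell=s_\ell$. By (3.1) and induction, all iterates are square integrable.

### A.1 Useful facts

**Smoothness.** Since $\|\nabla f\|^2\le2f$, for all $x,y$,
$$f(y)\le2f(x)+\|y-x\|^2.\tag{A.1}$$

**The weights.** Definition (3.3) gives $0<a_{\ell+1}\le a_\ell$ and
$$(1+s_\ell)a_\ell=\nu+\gamma a_{\ell+1}.\tag{A.2}$$
Put $e_\ell:=a_{\ell+1}-\gamma a_\ell$. Subtracting (A.2) at $\ell$ from (A.2) at $\ell+1$ and multiplying by $\gamma$ yields
$$(1+s_\ell)e_\ell=\epsilon(1-\gamma^2)a_{\ell+1}+\gamma^2e_{\ell+1}\ge\gamma^2e_{\ell+1}.$$
The sequence $e_\ell$ is bounded, so iterating this inequality shows $e_\ell\ge0$. Together with (A.2), this gives
$$\gamma a_\ell\le a_{\ell+1}\le a_\ell,\qquad \frac{\nu}{s_\ell+(1+\gamma)\epsilon}\le a_\ell\le\frac{\nu}{s_\ell+\epsilon}.\tag{A.3}$$
By (2.4) and (A.2),
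$$z^{\ell+1}-z^\ell=-(\nu+\gamma a_{\ell+1})v^\ell+a_\ell p^\ell=-a_\ell g^\ell.\tag{A.4}$$

**Products.** Given $r_j\in[0,1]$ and an index $n$, let $P_k:=\prod_{j=k}^n(1+r_j)^{-1}$ and $P_{n+1}:=1$. Then
$$r_kP_k=P_{k+1}-P_k.\tag{A.5}$$
Suppose that $K\le n+1$, that $r_j=\mu a_j/600$ for $K\le j\le n$, and that $a_{n+1}\le\nu\epsilon$. By (A.3), $\epsilon a_j\ge a_j-a_{j+1}$, so $\sum_{j=K}^na_j\ge a_K/\epsilon-\nu$. Using $\log(1+r_j)\ge r_j/2$ and (A.5), we get
$$P_K\le2\exp\Big(-\frac{\mu a_K}{1200\epsilon}\Big),\qquad\sum_{k=K}^na_kP_k\le\frac{600}\mu.\tag{A.6}$$

### A.2 Proof of Lemma 3.1

We drop the index $\ell$ and mark the index $\ell+1$ by a plus sign. Put $\xi:=g-\nabla F(w)$ and $d:=v-p$. By (2.4), $g=sv+d$ and $x^+-w=-(d+\epsilon v)$. Since $2\langle d,v\rangle=\|v\|^2+\|d\|^2-\|p\|^2$,
$$
\begin{aligned}
\langle g,v\rangle&=(s+\tfrac12)\|v\|^2+\tfrac12\|d\|^2-\tfrac12\|p\|^2,\\
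\|g\|^2&=s(1+s)\|v\|^2+(1+s)\|d\|^2-s\|p\|^2.
\end{aligned}\tag{A.7}
$$
The Cauchy–Schwarz inequality gives $\|d+\epsilon v\|^2\le\nu(\|d\|^2+\epsilon\|v\|^2)$. Smoothness and convexity at $w$ therefore imply, for every $u$,
$$f(x^+)-f(u)\le\langle g-\xi,x^+-u\rangle+\frac\nu2\big(\|d\|^2+\epsilon\|v\|^2\big).\tag{A.8}$$

**Part 1: the energy.** Let $\mathcal E:=f(x)/\nu+\|p\|^2/2$. Taking $u=x$ in (A.8), and using (A.7) and $p^+=\gamma v$, gives
$$\mathcal E^++\Big(s+\frac{\gamma\epsilon}2\Big)\|v\|^2\le\mathcal E+\langle\xi,v\rangle.\tag{A.9}$$

**Part 2: the envelope.** Let $u$ be the minimizer defining $M$, and put $b:=\gamma a^+=(1+s)a-\nu$. Then $x^+=z^++bv$, so (A.4) yields
$$\langle g,x^+-u\rangle=\frac{\|z-u\|^2-\|z^+-u\|^2}{2a}-\frac a2\|g\|^2+b\langle g,v\rangle.$$
Insert this and (A.7) into (A.8). The coefficient of $\|d\|^2$ is $(b+\nu-(1+s)a)/2=0$. Adding $f(u)/\epsilon$ to both sides, we obtain
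$$
\begin{aligned}
&f(x^+)+\frac\gamma\epsilon f(u)+\frac{\|z^+-u\|^2}{2a}\\
&\qquad\le M+\frac{\nu-a}2\|p\|^2+\frac{b(1+s)+\nu(\epsilon-s)}2\|v\|^2-\langle\xi,x^+-u\rangle.
\end{aligned}
$$
Since $1/a\ge\gamma/a^+$, the left side is at least $f(x^+)+\gamma M^+$. Now add $\frac{\nu-a^+}2\|p^+\|^2=\frac{\gamma^2\nu-\gamma b}2\|v\|^2$ to both sides. The coefficient of $\|v\|^2$ on the right becomes
$$\frac{b(s+\epsilon)+\nu(\epsilon+\gamma^2-s)}2\le\nu-\frac s2,$$
because $b(s+\epsilon)\le\gamma\nu$ by (A.3). Hence
$$
\begin{aligned}
&f(x^+)+\gamma M^++\frac{\nu-a^+}2\|p^+\|^2\\
&\qquad\le M+\frac{\nu-a}2\|p\|^2+\Big(\nu-\frac s2\Big)\|v\|^2-\langle\xi,x^+-u\rangle.
\end{aligned}\tag{A.10}
$$

**Part 3: the sum.** Note that $\Psi=M+14a\mathcal E+\frac{\nu-a}2\|p\|^2$. By (A.3) and $\gamma\ge3/4$,
$$14a\Big(s+\frac{\gamma\epsilon}2\Big)\ge\frac{7\nu\gamma}{1+\gamma}\ge3\nu.$$
Add $14a$ times (A.9) to (A.10). Using $a\ge a^+$ and $(2\nu+s/2)\|v\|^2\ge(2\nu+s^+/2)\|p^+\|^2$, we find
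$$\Psi^++S^+\le\Psi+14a\langle\xi,v\rangle-\langle\xi,x^+-u\rangle.$$
The vectors $x,p,u$ are determined before $g$ is drawn. By (2.4), the last two terms therefore have conditional mean $(14a+\nu)\mathbb E_\ell\|\xi\|^2/(1+s)$. Since $\nu/(1+s)\le a$ by (A.2), condition (3.1) finishes the proof. ∎

### A.3 Proof of Lemma 3.2

1) Choosing $u=x$ in the definition of $M$ gives $\epsilon M\le f(x)+\frac{\epsilon a}2\|p\|^2$. The claim follows from $\epsilon a\le\nu$.

2) Let $x^*$ be the minimizer of $f$ nearest to $x$. Choose $u=x+t(x^*-x)$ with $t:=30r/(\epsilon+30r)$. Convexity and (3.2) give
$$M\le\frac{1-t}\epsilon f(x)+\frac{2t^2}{\mu a}\big(f(x)+\delta\big)+a\|p\|^2.$$
The definition of $t$, the bound on $r$ and $\epsilon a\le\nu$ imply
$$\frac{(\epsilon+r)(1-t)}\epsilon=1-\frac{29t}{30},\qquad\frac{2(\epsilon+r)t^2}{\mu a}\le\frac{60rt}{\mu a}\le\frac{2t}5,$$
$$\frac{14ra}\nu=\frac{14t}{30}\cdot\frac{(\epsilon+30r)a}{\nu}\le\frac{14t}{25}.$$
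We use these to bound $\epsilon M+r\Psi=(\epsilon+r)M+r(\Psi-M)$.

- The coefficient of $f(x)$ is at most $1$, because $\frac25+\frac{14}{25}<\frac{29}{30}$.
- The coefficient of $\delta$ is at most $2t/5\le12r/\epsilon$.
- The coefficient of $\|p\|^2$ is $(\epsilon+r)a+r(13a+\nu)/2\le2\nu$, because both $ra$ and $r$ are at most $1/150$.

Thus $\epsilon M+r\Psi\le f(x)+2\nu\|p\|^2+12r\delta/\epsilon$, as required. ∎

### A.4 Proof of Theorem 3.1

**Part 1: the end points.** Put $U_\ell:=\Psi_\ell+S_\ell/2$ and $W_\ell:=\Psi_\ell+S_\ell$. Since $p^1=0$ and $z^1=x^1=w^0$,
$$\epsilon U_1\le\epsilon W_1\le16\Delta.\tag{A.11}$$
Let $T\ge2$ be finite with $s_T\ge1/\epsilon$. Then $a_T\le\nu\epsilon<1$. Applying (A.1) at the minimizer defining $M_T$ gives $f(z^T)\le\frac52\epsilon M_T$. Moreover, $w^T=z^T-(1-a_T)p^T$, and $\|p^T\|^2\le2\epsilon S_T$ by Lemma 3.2. Another use of (A.1) yields
$$f(w^T)\le5\epsilon M_T+2\epsilon S_T\le5\epsilon U_T.\tag{A.12}$$

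**Part 2: a recursion.** By (A.1), $f(w^\ell)\le2(S_\ell+\epsilon M_\ell)$. By (A.3) and $s_0\ge75A$, we have $30Aa_\ell\le\gamma^\ell/2$. Lemma 3.1 thus gives
$$\mathbb E_\ell W_{\ell+1}\le(1+\epsilon\gamma^\ell/2)U_\ell+15a_\ell\varsigma^2.$$
Let $r_\ell:=\frac1{600}\min\{\mu a_\ell,1/a_\ell\}$. Lemma 3.2 with $r=4r_\ell$ gives $S_\ell/4\ge r_\ell\Psi_\ell-12r_\ell\delta/\epsilon$. Since also $S_\ell/4\ge r_\ell S_\ell/2$,
$$W_\ell=U_\ell+S_\ell/2\ge(1+r_\ell)U_\ell-12r_\ell\delta/\epsilon.$$
Combine the last two displays and unroll them, with $P_k$ defined for $n=T$. As $\prod_{\ell\ge1}(1+\epsilon\gamma^\ell/2)\le2$ and $15a_{k-1}\le20a_k$, (A.5) and (A.11) yield
$$\epsilon\,\mathbb EU_T\le32\Delta P_2+40\epsilon\varsigma^2\sum_{k=2}^Ta_kP_k+24\delta.\tag{A.13}$$

**Part 3: the two phases.** Let $K$ be the first index $K\ge2$ with $a_K\le\mu^{-1/2}$. Then $K\le T$, and (A.6) applies. Put $\Lambda:=\mu/(\epsilon(s_0+\sqrt\mu))$, so that $\Lambda\le\sqrt\mu/\epsilon$.

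If $K>2$, then $a_K\ge\frac34\mu^{-1/2}$, so $P_K\le2e^{-\sqrt\mu/(1600\epsilon)}$. For $2\le k<K$ we have $a_k=600r_ka_k^2\le600\nu^2r_k/\epsilon^2$. By (A.5),
$$\sum_{k=2}^{K-1}a_kP_k\le\frac{600\nu^2}{\epsilon^2}P_K\le\frac C\mu,$$
where the last step uses the boundedness of $y^2e^{-y/1600}$ for $y\ge0$.

If $K=2$, this sum is empty, and (A.3) gives $a_2\ge1/(2s_0+2\epsilon)$. When $\epsilon\le\sqrt\mu$, (A.6) then gives $P_K\le2e^{-\Lambda/2400}$. When $\epsilon>\sqrt\mu$, the same bound holds because $\Lambda<1$.

In all cases, $P_2\le P_K\le2e^{-\Lambda/2400}$ and $\sum_{k=2}^Ta_kP_k\le C/\mu$. Now (A.12) and (A.13) prove (3.5) for finite $T$.

**Part 4: the limit.** It follows that $\mathbb Ef(w^\ell)$ is bounded, and so is $\mathbb E\|g^\ell\|^2\le\varsigma^2+(A+2)\mathbb Ef(w^\ell)$. From $(1+s_\ell)v^\ell=\gamma v^{\ell-1}+g^\ell$, the root mean square of $v^\ell$ is bounded, and hence is $O(1/s_\ell)$. The increments of $w^\ell$ are thus summable in root mean square. This gives both modes of convergence, and Fatou's lemma gives (3.5) for $T=\infty$. ∎

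### A.5 Proof of Theorem 3.2

For $T\ge25$, choice (3.6) gives
$$\gamma\ge\frac34,\qquad\frac{\log T}T\le\epsilon\le\frac{2\log T}T,\qquad s_T\ge\epsilon T^2\ge\frac1\epsilon.$$
Hence Theorem 3.1 applies. If $\epsilon\le\sqrt\mu$, then $s_0+\sqrt\mu\le1001(\sqrt\mu+A)$, and (3.5) is the claim. Otherwise $T/(\sqrt\kappa\log T)<2$. The exponential in the claim is then bounded below by an absolute constant, and (3.5) again suffices. ∎

### A.6 Proofs of Theorem 3.3 and Corollary 3.1

Let $D:=2\sqrt{H/\mu}$. By (3.2), $\operatorname{dist}\le D$ on $\{f\le H\}$. Convexity along the segment from $w$ to its nearest minimizer extends this to
$$\operatorname{dist}(w)\le D\max\{1,f(w)/H\}\quad\text{for all }w.\tag{A.14}$$
Define
$$\bar a:=\frac{\Gamma\epsilon}\mu\le\mu^{-1/2},\qquad\beta_\ell:=\max\Big\{1,\frac{a_\ell}{\bar a}\Big\},\qquad\overline W_\ell:=\frac{\beta_\ell H}{\Gamma\epsilon}.$$
Let $\tau$ be the first $\ell\ge1$ with $W_\ell>\overline W_\ell$, and let $\mathcal G:=\{\tau>T\}$.

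**Part 1: growth before $\tau$.** Fix $\ell<\tau$, drop the index, and let $u$ be the minimizer defining $M$. Then $f(u)\le\epsilon\Psi\le\beta H$, so $\operatorname{dist}(u)\le\beta D$. Also $a\Psi\le\beta^2H/\mu$, whence
$$\|x-u\|\le\|z-u\|+a\|p\|\le\sqrt{2a\Psi}+\sqrt{2a\Psi/13}\le\beta D.$$
Thus $\operatorname{dist}(x)\le2\beta D$. If $f(x)>H$, multiplying this by (A.14) gives $\operatorname{dist}(x)^2\le8\beta f(x)/\mu$. Whether or not $f(x)>H$, inequality (3.2) therefore holds at $x$ with $\mu/(4\beta)$ in place of $\mu$.

Set $r_\ell:=4\epsilon$ if $a_\ell>\bar a$, and $r_\ell:=\mu a_\ell/600$ otherwise. These values are admissible in Lemma 3.2. In the first case, this follows from $\Gamma\ge2400$ and $1/a_\ell\ge800\epsilon$. In the second, it follows from $a_\ell\le\mu^{-1/2}$. Lemmas 3.1 and 3.2 give, on $\{\ell<\tau\}$,
$$\mathbb E_\ell W_{\ell+1}\le\frac{W_\ell+12r_\ell\delta/\epsilon+30a_\ell\varsigma^2}{1+r_\ell}.\tag{A.15}$$

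**Part 2: the probability.** Since $\gamma(1+4\epsilon)\ge1+2\epsilon$, we have $(1+r_\ell)\overline W_{\ell+1}\ge\overline W_\ell$. Put $Z_\ell:=W_{\ell\wedge\tau}/\overline W_{\ell\wedge\tau}$. Using $r_\ell\le\Gamma\epsilon$ and $a_\ell\le\beta_\ell\bar a$ in (A.15), we get
$$\mathbb EZ_{\ell+1}\le\mathbb EZ_\ell+\frac{\Gamma^2\epsilon}H\Big(12\delta+\frac{30\epsilon\varsigma^2}\mu\Big).$$
By (A.3), $a_1\ge1/(1400\epsilon)$. With (A.11), this gives $Z_1\le C\Gamma^2\epsilon^2\Delta/(\mu H)$. Since $Z_T>1$ on $\mathcal G^c$ and $T\epsilon\le2\log T$, Markov's inequality proves the first bound.

**Part 3: the error.** Define $P_k$ with $n=T-1$. Multiplying (A.15) by $\mathbf 1_{\ell<\tau}$ and unrolling gives
$$\epsilon\,\mathbb E[W_T\mathbf 1_{\mathcal G}]\le16\Delta P_1+30\epsilon\varsigma^2\sum_{k=1}^{T-1}a_kP_k+12\delta.$$
Let $K$ be the first index with $a_K\le\bar a$. We have $a_T\le\nu\epsilon\le\bar a\le1/(\Gamma\epsilon)<a_1$. Hence $2\le K\le T$ and $a_K\ge\frac34\bar a$. By (A.6), $P_1\le P_K\le2e^{-\Gamma/1600}$, and the terms with $k\ge K$ sum to at most $600/\mu$.

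For $k<K$, (A.3) gives $a_kP_k\le\bar aP_K(1+2\epsilon)^{k-K}$. These terms sum to at most $\Gamma P_K/(2\mu)\le C/\mu$. Now (A.12) and $U_T\le W_T$ prove the second bound. ∎

**Proof of Corollary 3.1.** Take
$$H=\Delta,\qquad\Gamma=C_1\log T,\qquad\mu=C_2\Gamma^2\epsilon^2+\frac{\varsigma\sqrt\epsilon}R,\qquad\delta=\frac{\mu R^2}2,$$
with large absolute constants $C_1$ and $C_2$. Then $\delta+\epsilon\varsigma^2/\mu\le C\mathcal R_T$ and $\Gamma^2\kappa\epsilon^2\le1/C_2$. For small $c$, the hypothesis gives $\delta\le\Delta$. Since $\Delta\le R^2/2$ by smoothness, it also gives $\mu\le1$. Inequality (3.2) holds on $\{f\le\Delta\}$ by the definition of $R$, so Theorem 3.3 applies.

Choose $C_1$ so that $\Gamma\ge2400$ and the exponential in Theorem 3.3 is at most $T^{-2}$. Then choose $C_2$ large and finally $c$ small, so that $\mathbb P(\mathcal G^c)\le0.05$. We obtain $\mathbb E[f(w^T)\mathbf 1_{\mathcal G}]\le C\mathcal R_T$, and Markov's inequality completes the proof. ∎

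### A.7 Proof of Theorem 4.1

1) For any $Q^\ell\ge0$, the number $-\pi^\ell$ is a convex combination of $-\pi^{\ell-1}$ and $g^\ell$. Suppose that $|w^k|\le1/4$ for $k\le\ell$. Then $|g^k|$ and $|\pi^k|$ are at most $5\mu/4$ for these $k$. The second identity in (2.3) gives
$$|w^{\ell+1}|\le\sum_{k=1}^\ell\frac{15\mu}{4\sigma^k}\le\frac{15\mu}{4\epsilon\sigma^0}\le\frac14.$$
By induction, $|w^\ell-1|\ge3/4$ for all $\ell$.

2) Recursion (2.4) is linear in the gradients, so $w^j=-\sum_{k<j}h_{jk}g^k$ with deterministic $h_{jk}$. A unit gradient at time $k$, with all others zero, produces velocities $0\le v^j\le1/(1+s_k)\le a_k$ with $\nu\sum_jv^j=a_k$. Hence $0\le h_{jk}\le2a_k$, and $h_{jk}\to a_k$ as $j\to\infty$.

Now $g^k=\mu(w^k-1)+\xi^k$, so $w^j$ is affine in the errors $\xi^k$. Their coefficients satisfy
$$c_{jk}=-h_{jk}-\mu\sum_{k<i<j}h_{ji}c_{ik}.$$
Let $K\ge1$ be the first index with $\epsilon s_K\ge15\mu$. By (A.3), $\mu\sum_{i\ge K}a_i\le1/6$. For $k\ge K$, induction on $j$ gives $|c_{jk}|\le3a_k$. Dominated convergence then gives $|\lim_jc_{jk}|\ge a_k/2$. By mean square convergence, Bessel's inequality and (A.3),
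$$\mathbb Ef(w^\infty)\ge\frac{\mu\varsigma^2}8\sum_{k\ge K}a_k^2\ge\frac{\mu\varsigma^2a_K^2}{16\epsilon}.$$
Finally, $s_K\le20\mu/\epsilon$ and $\epsilon^2\le\mu$ imply $a_K\ge\epsilon/(22\mu)$. This already gives the constant $1/7744$. To obtain the stated one, note that in fact $\mu\sum_{i\ge K}a_i\le\nu/15\le1/12$. The same argument therefore gives $|\lim_jc_{jk}|\ge3a_k/4$, which improves the bound by the factor $9/4$. Since $9/(4\cdot7744)>1/4000$, the claim follows. ∎

### A.8 Proof of Theorem 4.2

By induction over the queries, the output $w$ satisfies $1-w=q(\mu/L)$ for a real polynomial $q$ of degree at most $T$ with $q(0)=1$. Thus $\Theta(\phi):=q(\sin^2(\phi/2))$ is a trigonometric polynomial of degree at most $T$, and $\Theta(0)=1$. For real $\phi$, the hypothesis reads
$$2\log|\Theta(\phi)|\le\log B-\theta|\sin(\phi/2)|.$$
The Fourier series of $|\sin(\phi/2)|$ shows that its harmonic extension to the point $\zeta=e^{i\phi-t}$ of the unit disc is
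$$h(\phi,t)=\frac4\pi\sum_{n\ge1}\frac{1-e^{-nt}\cos n\phi}{4n^2-1}.$$
Let $0\le t\le T^{-1/2}$. Keeping the terms with $n\le\sqrt T$ and using $1-e^{-nt}\ge nt/2$, we get $h(\phi,t)\ge t\log T/(4\pi)$.

The function $\zeta^T\Theta(\phi+it)$ is a polynomial in $\zeta$, so the logarithm of its modulus is subharmonic. The maximum principle, with complex conjugation for $t<0$, gives
$$2\log|\Theta(\phi+it)|\le\log B+|t|\Big(2T-\frac{\theta\log T}{4\pi}\Big),\qquad|t|\le T^{-1/2}.$$
Average this over the circle $|\phi+it|=T^{-1/2}$. By Jensen's formula, the mean of the left side is at least $2\log|\Theta(0)|=0$. The mean of $|t|$ is $2/(\pi\sqrt T)$. Therefore
$$0\le\log B+\frac2{\pi\sqrt T}\Big(2T-\frac{\theta\log T}{4\pi}\Big),$$
which rearranges to the claim. ∎
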